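# Exact discounting of undiscounted stochastic games with perfect information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether an undiscounted problem can be replaced by a discounted one that has exactly the same value for all rewards at once.

For finite Markov renewal games with perfect information, and with rational transition probabilities and holding times, we construct such a discounted game in polynomial time. No condition is imposed on the chain structure. The new transition law and discount factor do not depend on the rewards. The new rewards are linear in the old ones, which may be arbitrary real numbers.

For a class of such games, the construction can be carried out in polynomial time with discount factor 1/2 if and only if the values in that class are computable in polynomial time. In particular, every multichain Markov Renewal Program with rational transition data is represented by a two-player game of polynomial size with discount factor 1/2.

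The construction subtracts rewards, and this cannot be avoided. For certain deterministic unichained games with $N$ states, every perfect-information representation with nonnegative reward coefficients has at least $2^{N/9}/3$ states.

KEY WORDS & PHRASES: *contraction mapping, data-transformation, multichain problems, stochastic games, simultaneous Diophantine approximation, elimination of actions.*

## 1. INTRODUCTION AND SUMMARY

We consider a zero-sum game on $\Omega=\{1,\dots,N\}$ in which each state belongs to one of two players, Max and Min. The owner of state $i$ selects $k$ from a finite set $K(i)$. Max then receives $q_i^k$, and after an expected time $T_i^k>0$ the process moves to $j$ with probability $P_{ij}^k$. If Min owns no state, this is a Markov Renewal Program (MRP).

Put $m=\sum_i|K(i)|$. The data other than $q\in\mathbb R^m$ form the *structure* of the game. For a pair $f=(\sigma,\tau)$ of pure stationary policies, let $g(f)$ be the gain rate vector. The value is

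$$g_i^*(q)=\max_\sigma\min_\tau g(\sigma,\tau)_i,\qquad i\in\Omega. \tag{1.1}$$

A pair is *optimal* if $g(\sigma',\tau)\le g(\sigma,\tau)\le g(\sigma,\tau')$ for all $\sigma',\tau'$. Optimal pairs exist (LIGGETT & LIPPMAN [12], together with (2.1) below).

Discounted problems are governed by monotone contraction mappings (SHAPLEY [18], DENARDO [5]), and it is an old question how much of that theory survives without discounting. FEDERGRUEN, SCHWEITZER & TIJMS [6] proved that the data-transformation of SCHWEITZER [17] makes the value-iteration operator of a *unichained* MRP an $N$-step contraction in the span seminorm. From this they derived bounds, variational characterizations and an elimination test. They left the identification of nonoptimal actions in the multichain case open. Their necessary conditions exclude span contraction as soon as $g^*$ has two different components.

A stronger conclusion is known under a stronger hypothesis. If one fixed state is recurrent under all policies, the problem can be turned into a discounted one. This line of work starts with ROSS [15]. The result for games is due to AKIAN & GAUBERT [1] and is the closest predecessor of ours; see also FEINBERG & HUANG [7].

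Without a recurrence hypothesis, the usual reductions discount the original game at a very small interest rate (ZWICK & PATERSON [20], ANDERSSON & MILTERSEN [3]; see [2] for recent bounds). That rate has to depend on the rewards, and the resulting value is only an approximation.

**EXAMPLE 1.** State 2 is absorbing with reward 1. In state 1, Max either stays with reward $a$ or moves to state 2 with reward 0. With unit holding times, $g_1^*=\max(a,1)$. The normalized $\alpha$-discounted value is $\max(a,\alpha)$. Whatever $\alpha<1$ is chosen, both the value and the policy are wrong for $\alpha<a<1$.

We shall allow additional states. A *discounted game with parameter* $x\in\mathbb R^m$ is a finite system

$$z_y=\operatorname*{opt}_{a\in A(y)}\Big\{c_a\cdot x+\sum_{y'}M_{ay'}z_{y'}\Big\},\qquad M_{ay'}\ge0,\quad \sum_{y'}M_{ay'}\le\beta<1, \tag{1.2}$$

where opt is max or min according to the owner of $y$. Adding an absorbing state gives an ordinary perfect-information game with discount factor $\beta$. The right side of (1.2) is a monotone contraction in the maximum norm, so the solution $z(x)$ is unique. The game *represents* $F:\mathbb R^m\to\mathbb R^N$ if $N$ designated components of $z(x)$ equal $F(x)$ for **every** real $x$.

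Our results are the following.

1. From any rational structure one can construct, in time polynomial in its binary length, a discounted game that represents $q\mapsto g^*(q)$. An optimal pair can be read off from its solution (theorem 7).
2. For a class of rational structures, a polynomial-time construction with $\beta=1/2$ exists exactly when $g^*$ is computable in polynomial time on that class. This covers all multichain MRPs (theorem 8). Bounds, variational characterizations and an elimination test follow (corollary 9).
3. The transformations in [1], [7], [15] and [17] multiply rewards by nonnegative numbers. If all $c_a\ge0$ are required in (1.2), exponentially many states may be needed. This happens for deterministic unichained games in which every cycle meets one of *two* fixed states (theorem 10).

The game constructed has two players even when the original has one. Its size is a polynomial of high degree, and its reward coefficients can be exponentially large. In result 1, $1-\beta$ can be exponentially small. The results thus concern which contraction mappings exist; we do not propose the construction as a numerical method.

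Section 2 contains the preliminaries. Section 3 gives a general method for making an approximate representation exact. It rests on the decomposition of FRANK & TARDOS [8]. That decomposition is discontinuous in the rewards, whereas all values of a discounted game are continuous, and the main task is to reconcile the two. Section 4 applies the method to games, and section 5 proves the lower bound.

## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. Three standard facts will be used.

**(F1)** Given $\gamma\in\mathbb Q^m$ and a rational $0<\eta<1$, one can find in polynomial time an integer $d$ and a vector $u\in\mathbb Z^m$ with $1\le d\le 2^{m(m+1)/4}\eta^{-m}$ and $\|d\gamma-u\|\le\eta$ ([11], prop. 1.39).

**(F2)** A rational with denominator at most $H$ can be recovered in polynomial time from $H$ and any rational at distance less than $1/(2H^2)$ from it ([16], section 6.1).

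**(F3)** For a polynomial-time algorithm and a given input length, an equivalent Boolean circuit can be constructed in polynomial time.

With $t=\min_{i,k}T_i^k$, the transformation of [17] is

$$\hat P_{ij}^k=\delta_{ij}+(t/T_i^k)(P_{ij}^k-\delta_{ij}),\qquad x_i^k=q_i^k/T_i^k. \tag{2.1}$$

It produces unit holding times, preserves every $g(f)$, and is linear in $q$. We may therefore assume $T_i^k=1$. We write $x$ for the reward vector and drop the hat.

A linear form has *height* $H$ if it can be written as $(v\cdot x)/w$ with $v\in\mathbb Z^m$, $\|v\|\le H$ and $w\in\{1,\dots,H\}$. A map $F:\mathbb R^m\to\mathbb R^N$ has *height* $H$ if it is continuous and, at every point, each component agrees with some form of height $H$.

**LEMMA 1.** *Let $\Delta$ be a common denominator of the transition probabilities, and put $H=(3\Delta)^N$. Then $g^*$ and all $g(f)$ have height $H$. For $0<\rho\le1/(2H)$, consider*

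$$z_i=\operatorname*{opt}_{k\in K(i)}\frac{\rho x_i^k+\sum_jP_{ij}^kz_j}{1+\rho},\qquad i\in\Omega. \tag{2.2}$$

*The return of each pair $f$ in this game is within $4NH^2\rho\|x\|$ of $g(f)$. Its value is within the same distance of $g^*$.*

PROOF. The return of $f$ is $R(\rho)x(f)$, where $R(\rho)=\rho((1+\rho)I-P(f))^{-1}$. This matrix is stochastic, and it tends to the Cesàro limit of $P(f)$ as $\rho\downarrow0$.

Apply Cramer's rule to $\Delta((1+\rho)I-P(f))$. It gives $R_{ij}=V_{ij}/W$, where $V_{ij}$ and $W$ are integer polynomials in $\rho$. In each of them the absolute values of the coefficients sum to at most $H$.

Let $w\rho^n$ be the lowest term of $W$. Since $R_{ij}$ is bounded, $V_{ij}$ has no lower term. If $v_{ij}$ is its coefficient of $\rho^n$, the limit of $R_{ij}$ is $v_{ij}/w$. Hence $g(f)$ has height $H$. Moreover $|W(\rho)|\ge\rho^n/2$, so

$$|R_{ij}-v_{ij}/w|=\frac{|wV_{ij}-v_{ij}W|}{|wW|}\le\frac{2H^2\rho^{n+1}}{\rho^n/2}=4H^2\rho .$$

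The assertions about the values follow by taking the max-min over pure policies. □

A *network* is a finite sequence of rational discounted games, called *blocks*. The parameter of each block consists of $x$ and the values of all earlier blocks. We refer to these numbers as *quantities*. Blocks with one state and $M=0$ form linear combinations, maxima and minima of earlier quantities.

The next lemma combines the familiar device of carrying each variable along with its negative and the Hoffman–Veinott scaling [19].

**LEMMA 2.** *Let $\beta_0$ be the largest row sum of $M$ in the blocks of a network, and let $\beta\in(\beta_0,1)$ be rational. One can construct in polynomial time a single game (1.2), with factor $\beta$, that represents the output of the network. Every block occurs in it with its values multiplied by a known positive constant and with the same optimizing actions.*

PROOF. Number the blocks $1,\dots,n$, and let the last one hold the output. For each variable $z_y$ introduce $\bar z_y$. Its equation is obtained by interchanging max and min, replacing $x$ by $-x$, and barring all variables. The enlarged system is solved by $\bar z=-z$.

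Replace each term $cz_y$ with $c<0$ by $|c|\bar z_y$, and each term $c\bar z_y$ with $c<0$ by $|c|z_y$. The same vector is still a solution, and all coefficients of variables are now nonnegative.

Let $C$ bound the total coefficient that any action puts on earlier blocks, and put $\Theta=1+C/(\beta-\beta_0)$. Multiply the variables of block $j$, barred or not, by $\Theta^{n-j}$. Coefficients within a block are unchanged, while those on earlier blocks are divided by at least $\Theta$. All row sums are then at most $\beta_0+C/\Theta\le\beta$. The rescaled vector is the unique solution, and the output has not been rescaled. □

## 3. FROM APPROXIMATE TO EXACT REPRESENTATIONS

The values of a discounted game are positively homogeneous in $x$, so a network has no constant 1 at its disposal. We let a quantity $s>0$ serve as the unit. A bit $b$ is *stored at scale* $s$ if $bs$ is a quantity. Integers are stored as differences of two binary numbers, and rationals as pairs of integers.

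**LEMMA 3.** *For $s>0$, each of the following operations is performed by a network that can be constructed in polynomial time and whose blocks have row sums less than $1/2$.*

*(a) Apply a Boolean circuit to bits stored at scale $s$.*

*(b) Given a quantity $0\le s'\le s$, replace $bs$ by $bs'$.*

*(c) From a rational $\gamma$ stored at scale $s$, form the quantity $\gamma s$.*

*(d) (Reading.) Fix an integer $p\ge1$ and a rational tolerance $0<\theta\le2^{-p}$. From a quantity $z$ with $|z|\le2^ps$, produce a rational, stored at scale $s$, within $2^{1-p}$ of $z/s$. The network tests certain numbers $\gamma\in2^{-p}\mathbb Z$, and its result is guaranteed only if none of them satisfies*

$$\theta<z/s-\gamma<2\theta. \tag{3.1}$$

*In that case the reading is called clean.*

PROOF. (a) Conjunction and disjunction are min and max. Negation is subtraction from $s$.

(b) We have $bs'=\min(bs,s')$.

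(c) Let $n\ge2$ bound the length of the denominator $d$. Using (a), multiply numerator and denominator by a power of two so that $2^{n-1}<d\le2^n$. Then compute the binary digits $b_0,\dots,b_{n-2}$ of $2^n-d$. The block

$$w_j=\min\Big\{b_js,\ 2^{-n}s+\sum_{i=0}^{n-2}2^{i-n}w_i\Big\},\qquad 0\le j\le n-2,$$

has row sums less than $1/2$. Substitution shows that its solution is $w_j=b_js/d$, and that the second expression in braces equals $s/d$. Transfer the digits of the numerator to scale $s/d$ by (b), and add them with their place values.

(d) The test at $\gamma$ is the quantity

$$\min\{s,\ \max\{0,\ (z-\gamma s)/\theta-s\}\}. \tag{3.2}$$

It lies strictly between $0$ and $s$ exactly when (3.1) holds. Otherwise it stores the truth value of $z/s-\gamma>\theta$.

Perform a binary search for the largest $\gamma\in2^{-p}\mathbb Z\cap[-2^{p+1},2^{p+1})$ with $z/s-\gamma>\theta$. This takes $2p+2$ tests. In each of them, $\gamma s$ is a fixed linear combination of $s$ and the results of earlier tests. A clean search ends with $\theta<z/s-\gamma\le\theta+2^{-p}$. □

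For the rest of this section $F$ has height $H$. Put

$$L=2mH^2,\qquad D=2^{m^2}(4L)^m,\qquad\Lambda=2LD.$$

Call $h\in\mathbb Z^m$ *short* if $\|h\|_1\le L$. The difference of two forms of height $H$ is a positive multiple of $h\cdot x$ for some short $h$.

Starting from $r_1=x$ and $U_0=0$, consider the following process. While $r_j\ne0$, put $s_j=\|r_j\|$ and choose an integer $1\le d_j\le D$ and a vector $u_j\in\mathbb Z^m$ with

$$\|d_jr_j/s_j-u_j\|\le1/(2L). \tag{3.3}$$

Then set

$$r_{j+1}=r_j-(s_j/d_j)u_j,\qquad U_j=\Lambda U_{j-1}+u_j. \tag{3.4}$$

This process and parts (a) and (b) below are essentially those of [8]. Part (c) is where the continuity of $F$ enters.

**LEMMA 4.** *Whatever choices are made in (3.3), the following hold.*

*(a) The process stops after $J\le m$ steps. Moreover $s_{j+1}\le s_j$, $\|u_j\|\le D$ and $\|U_j\|\le\Lambda^m$.*

*(b) For every short $h$, the numbers $h\cdot U_J$ and $h\cdot x$ have the same sign.*

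*(c) We have*

$$F(x)=\sum_{j=1}^J\frac{s_j}{d_j}\,\big[F(U_j)-\Lambda F(U_{j-1})\big]. \tag{3.5}$$

PROOF. (a) If a coordinate of $r_j$ equals $0$ or $\pm s_j$, that coordinate of $d_jr_j/s_j$ is an integer. By (3.3) it equals the corresponding coordinate of $u_j$. Hence the support of $r_j$ shrinks strictly at each step. Also, (3.3) gives $\|u_j\|\le d_j$ and $\|r_{j+1}\|\le s_j/(2Ld_j)$. Induction gives $\|U_j\|\le\Lambda^j-1$.

(b) We have $h\cdot r_j=(s_j/d_j)\,h\cdot u_j+h\cdot r_{j+1}$, and the last term is at most $s_j/(2d_j)$ in absolute value. Thus $h\cdot x$ has the sign of the first nonzero integer among $h\cdot u_1,\dots,h\cdot u_J$, and vanishes if there is none. Since $|h\cdot u_j|\le LD<\Lambda$, the same rule applied to the first $j$ of these integers gives the sign of $h\cdot U_j$.

(c) By the rule just found, $h\cdot U_j$ is zero or has the sign of $h\cdot x$. So all these signs are constant on the half-open segment $[x,U_j)$. Any two forms of height $H$ therefore agree everywhere on that segment or nowhere on it.

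Fix $i$ and a form $\ell$ of height $H$ with $F_i(x)=\ell(x)$. There are finitely many forms and $F_i$ is continuous, so $F_i=\ell$ along the segment, and hence at $U_j$. This holds for every $j$ with the same $\ell$. Consequently $F_i(U_j)-\Lambda F_i(U_{j-1})=\ell(u_j)$. Now apply $\ell$ to $x=\sum_j(s_j/d_j)u_j$. □

The ratios $s_{j+1}/s_j$ can be arbitrarily small. A network is Lipschitz continuous, so a bit stored at a very small scale cannot switch a large quantity. Formula (3.5) never asks for this: its $j$-th term uses only information obtained at scale $s_j$ or above.

It remains to deal with readings that are not clean. The next lemma will show that a given $x$ can spoil only a few tolerances.

**LEMMA 5.** *Let $x\in\mathbb R^m$, $A\ge1$ and $\Gamma=mA^m$. Consider the nonzero ratios $|h\cdot x|/|h'\cdot x|$, where $h,h'\in\mathbb Z^m$ have sum norm at most $A$ and $h'\cdot x\ne0$. They are covered by at most $m^2$ intervals of the form $[t,\Gamma^4t]$.*

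PROOF. Among the nonzero numbers $|h\cdot x|$, choose a maximal family in which any two differ by a factor greater than $\Gamma$.

Suppose it has more than $m$ members. Then $m+1$ of the corresponding vectors $h$ satisfy a nontrivial integer relation. By Cramer's rule its coefficients can be taken at most $A^m$ in absolute value. Take the inner product of the relation with $x$. The largest member occurring with a nonzero coefficient is then at most $mA^m$ times the next largest, a contradiction.

So there are at most $m$ members, and by maximality every nonzero $|h\cdot x|$ is within a factor $\Gamma$ of one of them. Taking quotients proves the lemma. □

Let $p$ be the least integer with $2^p\ge8L\Lambda^m$, and put

$$\theta_0=\frac1{4H2^p},\qquad\varepsilon=\frac{\theta_0}{\Lambda^m}. \tag{3.6}$$

These numbers have binary length polynomial in $m$ and $\log H$.

**THEOREM 6.** *(Exact representation.) Let $F:\mathbb R^m\to\mathbb R^N$ have height $H$. A network whose output is $F(x)$ for every real $x$ can be constructed in polynomial time from $m$, $H$ and either of the following:*

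*(A) a rational discounted game representing a map $\tilde F$ with $\|\tilde F(x)-F(x)\|\le\varepsilon\|x\|$ for all $x$;*

*(B) a Boolean circuit computing $F$ on the integer vectors of norm at most $\Lambda^m$.*

*In case (B), all blocks have row sums less than $1/2$.*

PROOF. *Step 1: evaluation at stored integer vectors.* Let $U\in\mathbb Z^m$, with $\|U\|\le\Lambda^m$, be stored at scale $s>0$. We show how to store $F(U)$ at the same scale. In case (B), use lemma 3(a).

In case (A), form $sU$ and use it as the parameter of a copy of the given game. By homogeneity the result is $s\tilde F(U)$, and $\|\tilde F(U)-F(U)\|\le\theta_0$. In particular $\|\tilde F(U)\|\le mH\Lambda^m+1\le2^p$. Read each component with tolerance $\theta_0$.

These readings are always clean. Indeed, $F_i(U)$ has denominator at most $H$. So for $\gamma\in2^{-p}\mathbb Z$, the number $F_i(U)-\gamma$ is either nonpositive or at least $4\theta_0$. Hence $\tilde F_i(U)-\gamma$ is at most $\theta_0$ or at least $3\theta_0$.

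The number read is within $3\cdot2^{-p}<1/(2H^2)$ of $F_i(U)$. A circuit for (F2) recovers $F_i(U)$ exactly.

*Step 2: one branch.* Fix a tolerance $0<\theta\le2^{-p}$. The *branch* for $\theta$ has $m$ stages and starts from $r_1=x$, $U_0=0$, $F(U_0)=0$. Stage $j$ does the following.

1. Form $s_j=\|r_j\|$. Transfer the digits of $U_{j-1}$ and $F(U_{j-1})$ to scale $s_j$ by lemma 3(b). For $j=1$ these digits are constants.
2. Read the coordinates of $r_j$ at scale $s_j$, with tolerance $\theta$.
3. Apply a circuit for (F1), with $\eta=1/(4L)$, to the vector read. This gives $d_j$ and $u_j$. Compute $U_j$ by a circuit, and $F(U_j)$ by step 1.
4. Using lemma 3(c), form $r_{j+1}$ and the $j$-th term of (3.5).

The output of the branch is the sum of its $m$ terms. Call the branch *clean at $x$* if all readings in item 2 with $s_j>0$ are clean.

In a clean branch, induction on $j$ shows that each stage with $s_j>0$ has $d_j\le D$ and

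$$\|d_jr_j/s_j-u_j\|\le D2^{1-p}+1/(4L)\le1/(2L).$$

So the stage carries out (3.3) and (3.4). If $s_j=0$, then $r_j$ and all transferred digits vanish. Every quantity of that stage and of later stages is then zero. By lemma 4, a clean branch has output $F(x)$.

*Step 3: most branches are clean.* Suppose a branch is not clean at $x$, and let $j$ be its first stage with a reading that is not clean. The earlier stages are correct, so

$$d_1\cdots d_{j-1}\,r_j=B_jx$$

for an integer matrix $B_j$ whose rows have sum norm at most $(2D)^{j-1}$. This follows by induction from (3.4), because each $s_i$ is plus or minus a coordinate of $r_i$.

For some coordinate $e$ and some $\gamma\in2^{-p}\mathbb Z$ we have

$$\theta<\frac{(r_j)_e-\gamma s_j}{s_j}<2\theta ,$$

which forces $|\gamma|\le2$. Multiply numerator and denominator by $2^pd_1\cdots d_{j-1}$. The fraction becomes a ratio of the kind considered in lemma 5, with

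$$A=3\cdot2^p(2D)^m .$$

The bound $A$ does not depend on $\theta$. With $\Gamma=mA^m$, construct one branch for each tolerance

$$\theta_l=2^{-p}(4\Gamma^4)^{-l},\qquad l=1,\dots,2m^2+1 .$$

An interval $[t,\Gamma^4t]$ meets at most one of the intervals $(\theta_l,2\theta_l)$. By lemma 5, at every $x$ at most $m^2$ branches fail to be clean.

A strict majority of the branches therefore have output $F(x)$, and so the componentwise median of the outputs is $F(x)$. The median is obtained by sorting with max and min. All constants, word lengths and circuits used have polynomial size. □

**REMARK 1.** Extracting digits by ramp functions is a standard device for neural networks (cf. [4]). A median is used in [13] to remove exceptional sets in approximation theorems. Exact networks of maxima and linear combinations, for particular optimization problems, are given in [9]. What gives exactness here, at all scales at once, is the combination of (3.5) with lemma 5.

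## 4. THE TRANSFORMATION OF MULTICHAIN GAMES AND PROGRAMS, AND SOME OF ITS CONSEQUENCES

**THEOREM 7.** *(Exact discounting.) From a structure with rational $P$ and $T$ one can construct, in time polynomial in its binary length, a discounted game (1.2) with the following properties.*

*(a) It represents $q\mapsto g^*(q)$ on all of $\mathbb R^m$.*

*(b) It contains polynomially many copies of $\Omega$, with the action sets $K(i)$. For $q\ne0$, one copy can be singled out from the solution by polynomially many comparisons. Any choice of optimizing actions in that copy is an optimal pair for the undiscounted game.*

PROOF. (a) Apply (2.1). Take $H$ from lemma 1, $\varepsilon$ from (3.6), and $\rho=\varepsilon/(4NH^2)$. The game (2.2) then satisfies hypothesis (A) of theorem 6 for $F=g^*$. Apply that theorem, followed by lemma 2.

(b) The copies are those of (2.2) used in step 1 of the proof of theorem 6. A clean branch is recognized by the fact that each test (3.2) in item 2 has value $0$ or $s_j$. Take such a branch and its last stage $J$ with $s_J>0$. The copy of (2.2) in that stage has reward vector $s_JU_J$.

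A pair $(\sigma,\tau)$ of optimizing actions in this copy satisfies the saddle inequalities for the discounted returns with rewards $U_J$. By lemma 1, each of these returns is within $\theta_0$ of the corresponding gain. The gains are rationals with denominator at most $H$, and $2\theta_0<1/H^2$. Hence

$$g(\sigma',\tau)\le g(\sigma,\tau)\le g(\sigma,\tau')\qquad\text{for all }\sigma',\tau'$$

when the rewards are $U_J$. Each component of these inequalities compares two forms of height $H$. By lemma 4(b), they hold for the rewards $x$ as well. □

We next determine when the contraction factor can be made independent of the data.

**THEOREM 8.** *For a class $\mathcal C$ of rational structures, the following are equivalent.*

*(1) The vector $g^*(q)$ can be computed in polynomial time from a structure in $\mathcal C$ and a rational $q$.*

*(2) From a structure in $\mathcal C$ one can construct in polynomial time a rational discounted game with $\beta=1/2$ that represents $g^*$ on all of $\mathbb R^m$.*

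*Both hold for the class of all rational MRP structures, whatever their chain structure and periodicity.*

PROOF. (1) ⟹ (2). By (F3), the algorithm supplies the circuit required in case (B) of theorem 6. All blocks have row sums less than $1/2$, so lemma 2 applies with $\beta=1/2$.

(2) ⟹ (1). For rational $q$, lemma 1 bounds the denominators of $g^*(q)$ by a number of polynomial length. Iterate the right side of (1.2), starting from zero. The error bound halves at each step, so after polynomially many steps (F2) recovers $g^*(q)$. The iterates have polynomial length.

For an MRP, (2.2) is solved by a linear program, and hence in polynomial time [16]. Lemma 1, with a sufficiently small $\rho$ of polynomial length, and (F2) then give (1). □

**REMARK 2.** The same proof converts any deterministic algorithm for $g^*$ into a representation with $\beta=1/2$. Its size is polynomial in the running time on inputs of polynomial length. The quasipolynomial threshold algorithm announced in [14], combined with binary search, would thus give quasipolynomial size for all rational structures. None of our theorems depends on [14].

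We now return to the uses of contraction in [6]. Call an action *nonoptimal* if it occurs in no optimal pair. For an MRP this means that it occurs in no pure maximal gain policy. This differs from the notion in [6], which refers to the relative value vector; in the multichain case that vector need not be unique, even up to a constant.

**COROLLARY 9.** *The game of theorem 7 can be constructed with a further designated state $[j,k]$ for each $j\in\Omega$ and $k\in K(j)$, so that the following hold. Let $\Phi$ be its operator, and put $e(z)=\|\Phi z-z\|/(1-\beta)$.*

*(a) (Bounds.) For every $z$ and $i\in\Omega$,*
$$z_i-e(z)\le g_i^*\le z_i+e(z).$$

*(b) (Variational characterizations.)*
$$g_i^*=\max\{z_i\mid z\le\Phi z\}=\min\{z_i\mid z\ge\Phi z\}.$$

*(c) (Elimination.) If $z_{[j,k]}>e(z)$ for some $z$, then $k\in K(j)$ is nonoptimal. Every nonoptimal action meets this test at $z=\Phi^n0$ for all sufficiently large $n$.*

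*For MRPs, (a)–(c) can be obtained with $\beta=1/2$.*

PROOF. Let $g^{jk}$ be the value when $K(j)$ is replaced by $\{k\}$. If $k$ occurs in an optimal pair, then $g^{jk}=g^*$. Conversely, suppose $g^{jk}=g^*$. An optimal policy of the owner of $j$ in the restricted game then guarantees $g^*$, so it belongs to an optimal pair of the original game. Hence $k$ is nonoptimal exactly when

$$\lambda_{jk}=\|g^*-g^{jk}\|>0 .$$

Concatenate the networks for $g^*$ and all $g^{jk}$, add the outputs $\lambda_{jk}$, and apply lemma 2. For MRPs, use the networks of theorem 8.

Let $z^*$ be the fixed point of $\Phi$. The contraction property gives $\|z-z^*\|\le e(z)$. This proves (a) and the first part of (c). By monotonicity, $z\le\Phi z$ implies $z\le z^*$, and $z\ge\Phi z$ implies $z\ge z^*$. This proves (b). Finally, $e(\Phi^n0)\le\beta^ne(0)$, so the test is met whenever $2\beta^ne(0)<\lambda_{jk}$. □

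## 5. TRANSFORMATIONS THAT DO NOT SUBTRACT REWARDS NEED EXPONENTIALLY MANY STATES

Call (1.2) *subtraction-free* if all vectors $c_a$ are nonnegative. Since $g^*$ is nondecreasing in $q$, one might expect such games to suffice. By [1] they do, without any growth in size, when some state is recurrent under all pairs. We show that this fails under the unichain condition of [6].

Define a deterministic game $G_n$ with unit holding times. It has three *sectors* $h\in\mathbb Z/3\mathbb Z$. Sector $h$ contains states $(h,i)$ of Max and states $(h,i,b)$ of Min, where $1\le i\le n$ and $b\in\{0,1\}$. Thus $N=9n$. Put $e_h=(h,1)$. The moves are as follows.

- From $(h,i)$, Max moves to $(h,i,0)$ or to $(h,i,1)$.
- At $(h,i,b)$, Min may *accept*. This leads to $(h,i+1)$ if $i<n$, and to $e_{h+1}$ if $i=n$.
- At $(h,i,b)$, Min may instead *reject*. This leads to $e_{h-1}$.

Every cycle contains at least two of $e_0,e_1,e_2$. So any two cycles meet, and every pair of policies has exactly one cycle. Also, every cycle contains $e_0$ or $e_1$.

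**THEOREM 10.** *Suppose a subtraction-free game (1.2) has a state $y_0$ whose value is the gain $g^*(q)$ of $G_n$ for all $q$. Then it has at least $2^n/3=2^{N/9}/3$ states. This holds for arbitrary real coefficients, any $\beta<1$ and any finite action sets.*

PROOF. We identify the actions of $G_n$ with the edges of its graph, and vectors indexed by the edges with flows. Let $Y$ be the state set of the discounted game.

*Step 1: reduction to a game with fixed net outflows.* Let $S$ be the space of reward vectors of the form $d_{ij}=\kappa+\psi_i-\psi_j$, where $(i,j)$ runs over the edges. For such $d$,

$$g^*(d+q)=\kappa+g^*(q). \tag{5.1}$$

Each $z_y(q)$, and each expression in braces in (1.2) evaluated at $z(q)$, is a continuous selection from finitely many linear forms. Choose $d^0\in S$ at which two of these forms agree only if they agree on all of $S$. Near $d^0$ in $S$, each $z_y$ coincides with a linear form $\ell_y$ on $S$.

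Retain only the actions that are optimizing at $d^0$, and let $z'(q)$ be the value of this reduced game. For fixed $q$ and small $t>0$, substitution in (1.2) gives

$$z(d^0+tq)=z(d^0)+tz'(q).$$

By (5.1), $z'_{y_0}(q)=g^*(q)$ for all $q$. From now on we work in the reduced game. By the choice of $d^0$, every action $a$ at $y$ satisfies

$$\ell_y(d)=c_a\cdot d+\sum_{y'}M_{ay'}\ell_{y'}(d),\qquad d\in S. \tag{5.2}$$

A choice of one action $a(y)$ in each state defines nonnegative flows $\varphi_y$ by

$$\varphi_y=c_{a(y)}+\sum_{y'}M_{a(y)y'}\varphi_{y'}. \tag{5.3}$$

Comparison with (5.2) gives $\varphi_y\cdot d=\ell_y(d)$ for $d\in S$. So the net outflow of $\varphi_y$ at each vertex of $G_n$ *does not depend on the actions chosen*. Call $y$ *balanced* if all these net outflows vanish, that is, if $\varphi_y$ is a circulation. By (5.1), $y_0$ is balanced and $\varphi_{y_0}$ has total mass 1.

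Call an action $a$ at a balanced state *marked* if $c_a\ne0$, or if $M_{ay'}>0$ for some unbalanced $y'$. To each marked action attach a vertex $v(a)$ of $G_n$. In the first case take an endpoint of an edge in the support of $c_a$. Otherwise take a vertex at which $\varphi_{y'}$ has nonzero net outflow.

*Step 2: lifting policies.* For a policy $\sigma$ of Max in $G_n$, let $q^\sigma$ be $-1$ on the edges of Max not used by $\sigma$, and $0$ elsewhere. Then $g^*(q^\sigma)=0$. Since all $c_a\ge0$, we have $z'(q^\sigma)\le0$. Put

$$Y_\sigma=\{y\mid z'_y(q^\sigma)=0\},$$

and fix a policy $\hat\sigma$ of Max that is optimizing for $q^\sigma$.

Let $y\in Y_\sigma$. Let $a$ be $\hat\sigma(y)$ if Max owns $y$, and any action if Min owns $y$. The value of $a$ is zero and is a sum of nonpositive terms. Hence $c_a$ vanishes on the edges of Max outside $\sigma$, and all successors of $a$ lie in $Y_\sigma$.

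Define $Y_\tau$ and $\hat\tau$ symmetrically, using reward $+1$ on the edges of Min outside $\tau$. Under $(\hat\sigma,\hat\tau)$, the set $Y_\sigma\cap Y_\tau$ is closed and contains $y_0$. For $y$ in this set, $\varphi_y$ is supported on the edges used by $(\sigma,\tau)$.

*Step 3: a covering by product sets.* For balanced $y$ and a sector $h$, let $R(y,h)$ consist of the pairs $(\sigma,\tau)$ such that

- $y\in Y_\sigma\cap Y_\tau$, and
- the action $a$ prescribed at $y$ by $(\hat\sigma,\hat\tau)$ is marked, with $v(a)$ in sector $h$.

The prescribed action depends only on the policy of the owner of $y$. So $R(y,h)$ is the product of a set of policies of Max and a set of policies of Min.

These sets cover all pairs. For suppose $(\sigma,\tau)$ lay in none of them. By induction, every state reachable from $y_0$ under $(\hat\sigma,\hat\tau)$ would be balanced and would have $c_{a(y)}=0$. This would give $\varphi_{y_0}=0$, whereas its mass is 1.

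Furthermore,

$$(\sigma,\tau)\in R(y,h)\ \Longrightarrow\ \text{the cycle of }(\sigma,\tau)\text{ meets sector }h. \tag{5.4}$$

Indeed, $\varphi_y$ is a nonnegative circulation on the edges of $(\sigma,\tau)$, so it is supported on their unique cycle. All terms of (5.3) are nonnegative, so $\varphi_y$ is positive on an edge incident with $v(a)$.

*Step 4: counting.* We finish with a fooling-set argument of the kind used in communication complexity [10]. Let $\xi=(\xi^0,\xi^1,\xi^2)$ be a triple of $n$-bit words. Let $\sigma_\xi$ move from $(h,i)$ to $(h,i,\xi_i^h)$. Let $\tau_\xi$ accept at $(h,i,b)$ exactly when $b=\xi_i^h$.

Under $(\sigma_\xi,\tau_\zeta)$, the path from $e_h$ leaves sector $h$ for $e_{h+1}$ if $\xi^h=\zeta^h$, and for $e_{h-1}$ otherwise.

Suppose $R(y,h)$ contains $(\sigma_\xi,\tau_\xi)$ and $(\sigma_\zeta,\tau_\zeta)$. Being a product, it contains $(\sigma_\xi,\tau_\zeta)$. If $\xi^{h+1}=\zeta^{h+1}$ and $\xi^{h+2}\ne\zeta^{h+2}$, the cycle of that pair stays in sectors $h+1$ and $h+2$. This contradicts (5.4).

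Among the pairs $(\sigma_\xi,\tau_\xi)$ in $R(y,h)$, the word $\xi^{h+1}$ therefore determines $\xi^{h+2}$. So $R(y,h)$ contains at most $4^n$ of these $8^n$ pairs. There are at most $3|Y|$ sets $R(y,h)$, and hence $3|Y|\ge2^n$. □

**REMARK 3.** The bound has the right order in the exponent. Let Max first choose $\sigma$, let Min then choose $\tau$, and pay the gain of $(\sigma,\tau)$. This is a subtraction-free game with $1+2^{N/3}$ states. The least number of states representing the gain of $G_n$ is thus $2^{\Theta(N)}$ without subtraction, and is polynomial in $N$ with subtraction by theorem 7.

**REMARK 4.** The size in theorem 7 depends on the binary length of $P$ and $T$. We do not know whether a size polynomial in $m$ alone can be achieved for games with arbitrary real transition probabilities.
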